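# Exact step size conditions for an extragradient method with an asymptotically nonexpansive constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of Ceng, Ghosh, ur Rehman and Tan for bilevel split equilibrium problems, on a bounded feasible set. One constraint is a mapping whose $n$th power is $(1+\theta_n)$-Lipschitz, and the upper level uses steps $\sigma_n\to0$ with $\sum\sigma_n=\infty$. We prove convergence to the solution whenever $\sum_{n\in I}\theta_n$ is bounded over the intervals $I$ with $\sum_{n\in I}\sigma_n\le1$. If $\{\theta_n\}$ is positive and nonincreasing with $\inf\theta_{2n}/\theta_n>0$, this condition is also necessary: when it fails, there is a problem in $\mathbb R^3$ on which the method, with suitable admissible weights, fails from every starting point. Less is needed in low dimensions. On the line, $\theta_n\to0$ suffices. In the plane, if $\theta_n\log^2n\to0$ and the upper bifunction is Lipschitz in its second variable, the iterates always converge, although the limit can be wrong.

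**Keywords:** Subgradient extragradient method; bilevel equilibrium problem; asymptotically nonexpansive mapping; counterexample

**2020 Mathematics Subject Classifications:** 65K15; 47H09; 47J26

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The equilibrium problem $\mathrm{EP}(C,\Phi)$ asks for $x\in C$ with $\Phi(x,y)\ge0$ for all $y\in C$. It contains the variational inequality problem, and many of its algorithms descend from the extragradient method of Korpelevich [2]. In a bilevel problem one solves $\mathrm{EP}(\Xi,\Gamma)$, where $\Xi$ is the common solution set of several lower-level problems.

A frequent lower-level constraint is $Tx=x$, where $T$ is asymptotically nonexpansive in the sense of Goebel and Kirk [3]:
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\qquad 0\le\theta_n\to0. \tag{1}$$
Schu [4] studied the iteration
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT^nx_n$$
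under the condition $\sum\theta_n<\infty$. For schemes with an anchor of weight $\sigma_n$, the usual condition is $\theta_n/\sigma_n\to0$; see Chidume, Li and Udomene [5]. Kim and Xu [6] need no rate on a bounded set, but their method is different: it projects onto sets built from the numbers $\theta_n$.

Building on [7,8], Ceng, Ghosh, ur Rehman and Tan [1] proposed a method for a bilevel split equilibrium problem, recalled below as Algorithm 1. Their convergence theorem for its iterates $f_n$ assumes
$$\sum_n\theta_n<\infty,\qquad \theta_n/\sigma_n\to0,\qquad T^nf_n-T^{n+1}f_n\to0. \tag{2}$$
We ask how far (2) can be relaxed. In [1] the upper bifunction is both strongly monotone and jointly weakly continuous, and this forces every bounded feasible set to be compact. Compactness permits a better convergence theorem. It also excludes counterexamples that rely on the failure of compactness.

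For a finite interval $I$ of positive integers, write $\theta(I)=\sum_{n\in I}\theta_n$ and $\sigma(I)=\sum_{n\in I}\sigma_n$. The relevant condition is
$$\sup\{\theta(I):\sigma(I)\le1\}<\infty. \tag{U}$$
It holds, for example, if $\theta_n$ is the sum of an $O(\sigma_n)$ term and a summable term. For bounded $C$ we prove the following.

- Condition (U) can replace all of (2) (Theorem 3.3).
- If $\{\theta_n\}$ is positive and nonincreasing with $\inf\theta_{2n}/\theta_n>0$, then (U) is necessary for convergence on all admissible instances, already in $\mathbb R^3$ (Theorem 4.2). No regularity of $\{\sigma_n\}$ is assumed.
- No rate is needed on the line. If $\theta_n\log^2n\to0$, no relation between $\theta_n$ and $\sigma_n$ is needed when $\Xi$ has an interior point. Under the same decay and a Lipschitz assumption on $\Gamma$, a condition weaker than (U) suffices in the plane (Theorem 3.4).

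We know of no earlier necessary and sufficient condition of this kind.

Section 2 collects the tools. Section 3 contains the convergence theorems and Section 4 the three-dimensional counterexample. Section 5 gives a planar example and settles the case of power laws.

## 2. Preliminaries

We write $P_C$ for the metric projection and $\mathcal I$ for the identity.

**Definition 2.1.** A mapping $S$ is *pseudocontractive* if $\mathcal I-S$ is monotone. A mapping $\mathcal Z$ with a fixed point is *$\delta$-demimetric*, where $\delta<1$, if
$$\langle x-\mathcal Zx,x-p\rangle\ge\tfrac{1-\delta}2\|x-\mathcal Zx\|^2\quad\text{for all }x\text{ and all }p\in\mathrm{Fix}(\mathcal Z).$$

**Definition 2.2.** A null sequence $\{\theta_n\}$ is *regular* if it is positive and nonincreasing and $\inf_n\theta_{2n}/\theta_n>0$.

The next lemma bounds the increase of the distance to a fixed point in terms of the displacement. The change of metric in its proof is classical (see [9]). The summation over dyadic scales is in the spirit of John [10].

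**Lemma 2.3.** *Let $U:\mathbb R^k\to\mathbb R^k$ have all its powers $(1+\theta)$-Lipschitz, where $\theta\le1$. Let $Up=p$ and $y=Ux$. Then for every integer $N\ge0$,*
$$\|y-p\|^2-\|x-p\|^2\le3(2N+3)\sqrt\theta\,\|x-p\|\,\|y-x\|+9\cdot2^{-N}\theta\|x-p\|^2.$$
*If $k=1$ and $x,y$ lie on the same side of $p$, then $|y-p|\le|x-p|$.*

**Proof.** Let $\varrho$ be the length metric induced by $(a,b)\mapsto\sup_{m\ge0}\|U^ma-U^mb\|$. Then $U$ is $\varrho$-nonexpansive and
$$\|a-b\|\le\varrho(a,b)\le(1+\theta)\|a-b\|.$$
In particular $\ell:=\varrho(y,p)\le\varrho(x,p)$, which proves the assertion for $k=1$.

The length space $(\mathbb R^k,\varrho)$ is proper, so a geodesic joins $y$ to $p$. Let $p_j$ be its point at distance $2^{-j}\ell$ from $y$. The triangle inequality gives $\varrho(x,p_j)\ge2^{-j}\ell$. Put $\beta=\sqrt{2\theta}\,\ell\le3\sqrt\theta\|x-p\|$. Since $1-(1+\theta)^{-2}\le2\theta$, we obtain
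$$\|y-p_j\|^2-\|x-p_j\|^2\le4^{-j}\beta^2$$
and
$$\|y+p_j-2p_{j+1}\|^2=2\|y-p_{j+1}\|^2+2\|p_j-p_{j+1}\|^2-\|y-p_j\|^2\le4^{-j}\beta^2.$$
With $a_j=2^j(y-p_j)$ and $l=\|y-x\|$, these inequalities read
$$2\langle y-x,a_j\rangle\le2^jl^2+2^{-j}\beta^2,\qquad\|a_{j+1}-a_j\|\le\beta.$$
Hence
$$\|y-p\|^2-\|x-p\|^2=2\langle y-x,a_0\rangle-l^2\le2j\beta l+(2^j-1)l^2+2^{-j}\beta^2.$$
Take the least $j\in\{0,\dots,N\}$ with $2^jl\ge\beta$, or $j=N$ if there is none. Then $(2^j-1)l^2\le2\beta l$ and $2^{-j}\beta^2\le\beta l+2^{-N}\beta^2$. ∎

## 3. Main results

From now on $C$ is nonempty, closed, convex and **bounded**, and $\mathcal H_2$ is a second real Hilbert space. Data and parameters are called *admissible* if they satisfy the following assumptions.

**(A1)** The mapping $T:\mathcal H\to C$ satisfies (1), and $G:\mathcal H\to C$ is nonexpansive. The mappings $S_n:C\to C$ are uniformly Lipschitzian pseudocontractions with $\sum_n\sup_C\|S_{n+1}-S_n\|<\infty$, and their limit $S$ satisfies $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$. The operator $\mathcal K:\mathcal H\to\mathcal H_2$ is bounded and linear. The mapping $\mathcal Z:\mathcal H_2\to\mathcal H_2$ is $\delta$-demimetric, and $\mathcal I-\mathcal Z$ is demiclosed at zero.

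**(A2)** The bifunctions $\Phi:\mathcal H\times\mathcal H\to\mathbb R$ and $\Gamma:C\times C\to\mathbb R$ vanish on the diagonal, are convex in the second variable, and are jointly weakly sequentially continuous. For some $c_1,c_2,\nu>0$,
$$\Phi(x,y)+\Phi(y,x)\le0,\qquad\Gamma(x,y)+\Gamma(y,x)\le-\nu\|x-y\|^2,$$
$$\Phi(x,y)+\Phi(y,z)\ge\Phi(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$

**(A3)** The set $\Xi$ of common fixed points $z$ of $T,G,S$ that solve $\mathrm{EP}(C,\Phi)$ and satisfy $\mathcal Kz\in\mathrm{Fix}(\mathcal Z)$ is nonempty.

**(A4)** The weights $\zeta_n,\chi_n,\rho_n,\xi_n$ lie in a compact subset of $(0,1)$, and $\chi_n+\rho_n+\xi_n=1$. The steps $\alpha_n$ lie in a compact subset of $(0,1/(2\max\{c_1,c_2\}))$. Finally, $\sigma_n\in(0,1)$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$.

In [1], $T$ and $S_n$ are called $\mathcal Z_0$ and $\mathcal Z_n$, and $G=P_C(\mathcal I-\mu_1B_1)P_C(\mathcal I-\mu_2B_2)$ encodes a system of variational inequalities. We do not assume the conditions $(\Gamma_2)$, $(\Gamma_3)$ and (H5) of that paper.

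**Algorithm 1** ([1]). Choose $f_1\in C$ and $\epsilon_0>0$. For $n\ge1$ do the following.

*Step 1.* Solve $u_n=\zeta_nf_n+(1-\zeta_n)S_nu_n$, and let
$$r_n=\operatorname{argmin}_{y\in C}\{\alpha_n\Phi(u_n,y)+\tfrac12\|y-u_n\|^2\}.$$

*Step 2.* Take $h_n\in\partial_2\Phi(u_n,r_n)$ from the optimality condition for $r_n$, so that $C_n=\{y:\langle u_n-\alpha_nh_n-r_n,y-r_n\rangle\le0\}$ contains $C$. Let
$$v_n=\operatorname{argmin}_{y\in C_n}\{\alpha_n\Phi(r_n,y)+\tfrac12\|y-u_n\|^2\}.$$

*Step 3.* Let $t_n=v_n-\vartheta_n\mathcal K^*(\mathcal I-\mathcal Z)\mathcal Kv_n$. Here $\{\vartheta_n\}$ is bounded and, whenever $(\mathcal I-\mathcal Z)\mathcal Kv_n\ne0$,
$$\epsilon_0\le\vartheta_n\le\frac{(1-\delta)\|(\mathcal I-\mathcal Z)\mathcal Kv_n\|^2}{\|\mathcal K^*(\mathcal I-\mathcal Z)\mathcal Kv_n\|^2}-\epsilon_0.$$

*Step 4.* Solve $d_n=\chi_nf_n+\rho_nGd_n+\xi_nT^nt_n$.

*Step 5.* Let $f_{n+1}=\operatorname{argmin}_{y\in C}\{\sigma_n\Gamma(d_n,y)+\frac12\|y-d_n\|^2\}$.

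**Remark 3.1.** The set $C$ is compact. Indeed, if $x_n\rightharpoonup x$ in $C$, then
$$\nu\|x_n-x\|^2\le-\Gamma(x_n,x)-\Gamma(x,x_n)\to0.$$
Thus $\Gamma$ is uniformly continuous. Each of the sets defining $\Xi$ is well known to be closed and convex. By Ky Fan's inequality [11] and strong monotonicity, $\mathrm{EP}(\Xi,\Gamma)$ has exactly one solution $x^*$.

Put $R=1+\operatorname{diam}C$, $D_n=\operatorname{dist}(f_n,\Xi)$ and
$$y_n=T^nt_n,\qquad\lambda_n=\frac{\xi_n}{\chi_n+\xi_n},\qquad w_n=(1-\lambda_n)f_n+\lambda_ny_n.$$
We also use the function $e_n(p)=\|y_n-p\|^2-\|t_n-p\|^2$, which is affine in $p$, and the total residual
$$\begin{aligned}\Delta_n={}&\|f_n-u_n\|+\|u_n-r_n\|+\|r_n-v_n\|+\|\mathcal K^*(\mathcal I-\mathcal Z)\mathcal Kv_n\|\\&+\|f_n-t_n\|+\|f_n-y_n\|+\|w_n-d_n\|.\end{aligned}$$

**Lemma 3.2.** *Assume (A1)–(A4). There is $c>0$ such that, for all $n$ and all $p\in\Xi$, we have $\|t_n-p\|\le\|f_n-p\|$ and*
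$$\|d_n-p\|^2\le\|f_n-p\|^2+\lambda_ne_n(p)-c\Delta_n^2. \tag{3}$$
*Moreover, $D_n\to0$ and $\Delta_n\to0$, and uniformly for $p\in C$,*
$$\|f_{n+1}-p\|^2\le\|d_n-p\|^2+2\sigma_n\Gamma(d_n,p)+o(\sigma_n). \tag{4}$$

**Proof.** The estimates leading to (3) are those of [1]. Pseudocontractivity gives
$$\|u_n-p\|^2\le\|f_n-p\|^2-\|f_n-u_n\|^2,\qquad\|d_n-p\|^2\le\|w_n-p\|^2-\|w_n-d_n\|^2.$$
Optimality of $v_n$ and $\Phi(r_n,p)\le0$ give $\langle u_n-v_n,v_n-p\rangle\ge\alpha_n\Phi(r_n,v_n)$. Since $v_n\in C_n$, we also have $\alpha_n[\Phi(u_n,v_n)-\Phi(u_n,r_n)]\ge\langle u_n-r_n,v_n-r_n\rangle$. By (A2),
$$\|v_n-p\|^2\le\|u_n-p\|^2-(1-2\alpha_nc_1)\|u_n-r_n\|^2-(1-2\alpha_nc_2)\|r_n-v_n\|^2.$$
The demimetric inequality and Step 3 give
$$\|t_n-p\|^2\le\|v_n-p\|^2-\epsilon_0^2\|\mathcal K^*(\mathcal I-\mathcal Z)\mathcal Kv_n\|^2.$$
The term $\|f_n-t_n\|$ is at most a constant times the sum of the first four terms of $\Delta_n$. Hence (3) follows from
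$$\|w_n-p\|^2=(1-\lambda_n)\|f_n-p\|^2+\lambda_n\|y_n-p\|^2-\lambda_n(1-\lambda_n)\|f_n-y_n\|^2.$$

Optimality in Step 5 means that
$$\langle f_{n+1}-d_n,f_{n+1}-p\rangle\le\sigma_n[\Gamma(d_n,p)-\Gamma(d_n,f_{n+1})],\qquad p\in C. \tag{5}$$
Taking $p=d_n$ shows that $f_{n+1}-d_n\to0$. So $\Gamma(d_n,f_{n+1})\to0$, and (4) follows.

Once $\theta_n\le1$, (1) gives
$$e_n(p)\le3\theta_n\|f_n-p\|^2,\qquad p\in\Xi. \tag{6}$$
Using $p=P_\Xi f_n$ in (3) and (4), we get
$$D_{n+1}^2\le D_n^2-c\Delta_n^2+o(1). \tag{7}$$

As is customary for Schu's iteration, we now consider two consecutive steps. Suppose that $\Delta_n+\Delta_{n+1}\to0$ and $f_n\to z$ along a subsequence. All points computed in iterations $n$ and $n+1$ then tend to $z$. Thus $T^nz\to z$ and $T^{n+1}z\to z$ along the subsequence, so $Tz=z$. Steps 1 and 4 give $Sz=z=Gz$. The optimality condition for $r_n$ gives $\Phi(z,\cdot)\ge0$ on $C$. For $p\in\Xi$,
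$$\tfrac{1-\delta}2\|(\mathcal I-\mathcal Z)\mathcal Kv_n\|^2\le\Delta_n\|v_n-p\|\to0,$$
so $\mathcal Kz\in\mathrm{Fix}(\mathcal Z)$. Hence $z\in\Xi$.

By compactness and (7), for each $\varepsilon>0$ there is therefore $\eta>0$ such that, for large $n$, $D_n\ge\varepsilon$ implies $D_{n+2}^2\le D_n^2-\eta$. If instead $D_n<\varepsilon$, then $D_{n+2}^2\le\varepsilon^2+o(1)$. It follows that $D_n\to0$, and (7) gives $\Delta_n\to0$. ∎

Besides (U), we use the following weaker condition.

**(L)** There is $\kappa>0$ such that $\sigma(I)\ge\kappa(1+\theta(I))$ for some intervals $I$ with arbitrarily large $\min I$.

**Theorem 3.3.** *Assume (A1)–(A4).*

(i) *If (U) holds, then $f_n\to x^*$.*

(ii) *If (L) holds and $\{f_n\}$ converges, then its limit is $x^*$.*

**Proof.** The idea is to apply (6) at a point of $\Xi$ close to $f_n$.

**Claim 1.** Fix $\varepsilon\in(0,1)$ and put $L_n=\|f_n-x^*\|^2+(\varepsilon^{-1}-1)D_n^2$. For all large $n$,
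$$L_{n+1}\le L_n+4R^2\varepsilon\theta_n+\varepsilon\sigma_n-2\nu\sigma_nL_n. \tag{8}$$

Let $q_n=P_\Xi f_n$ and $p_n=(1-\varepsilon)q_n+\varepsilon x^*\in\Xi$. The function $p\mapsto\|f_{n+1}-p\|^2-\|f_n-p\|^2$ is affine, and $D_{n+1}\le\|f_{n+1}-q_n\|$. By (3), (4) and (6),
$$\begin{aligned}\varepsilon(L_{n+1}-L_n)&\le\|f_{n+1}-p_n\|^2-\|f_n-p_n\|^2\\&\le3\theta_n(D_n+\varepsilon R)^2+2\sigma_n\Gamma(d_n,p_n)+o(\sigma_n).\end{aligned}$$
Since $d_n-q_n\to0$, convexity gives $\Gamma(d_n,p_n)\le\varepsilon\Gamma(d_n,x^*)+o(1)$. Since $\Gamma(x^*,q_n)\ge0$, strong monotonicity gives
$$\Gamma(d_n,x^*)\le-\nu\|f_n-x^*\|^2+o(1). \tag{9}$$
As $D_n\to0$, (8) follows.

**Claim 2.** Assertion (i) holds.

Split an interval $I$, from the left, into maximal blocks with $\sigma$-sum at most $1$. There are at most $2\sigma(I)+1$ blocks. So (U) gives a constant $K$ with $\theta(I)\le K(1+\sigma(I))$ for all $I$.

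Put $b=(4R^2K+2)\varepsilon/(2\nu)$. If $m$ is large and $L_i\ge b$ throughout $I=[m,n]$, then (8) yields
$$L_{n+1}\le L_m+4R^2K\varepsilon-\varepsilon\sigma(I).$$
Hence $L_n<b$ infinitely often. Also, by (8), each excursion above $b$ starts at height $b+o(1)$. Therefore $\limsup L_n\le b+4R^2K\varepsilon$. Since $\|f_n-x^*\|^2\le L_n$ and $\varepsilon$ is arbitrary, $f_n\to x^*$.

**Claim 3.** Assertion (ii) holds.

Suppose that $f_n\to z$ and $\Lambda=\|z-x^*\|^2>0$. Choose $\varepsilon<\nu\Lambda$ with $4R^2\varepsilon\le\nu\Lambda\kappa$. Since $L_n\to\Lambda$, summing (8) gives
$$\nu\Lambda\,\sigma(I)\le o(1)+\nu\Lambda\kappa\,\theta(I)\quad\text{as }\min I\to\infty.$$
This contradicts (L). ∎

**Theorem 3.4.** *Assume (A1)–(A4) with $\mathcal H=\mathbb R^k$.*

(i) *If $k=1$, then $f_n\to x^*$.*

(ii) *If $\theta_n\log^2n\to0$ and $\Xi$ has an interior point, then $f_n\to x^*$.*

(iii) *Let $k=2$ and $\theta_n\log^2n\to0$, and let every $\Gamma(x,\cdot)$ be $M$-Lipschitz for a fixed $M$. Then $\{f_n\}$ converges. Its limit is $x^*$, unless $\Xi$ is a segment and the limit is an endpoint of it. Under (L), the limit is $x^*$.*

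**Proof.** If $\theta_n\log^2n\to0$, apply Lemma 2.3 with $U=T^n$, $\theta=\sup_{m\ge n}\theta_m$ and $N=\lceil2\log_2n\rceil$. Writing $l_n=\|y_n-t_n\|\le\Delta_n$, we obtain numbers $\eta_n\to0$ such that, for large $n$,
$$e_n(p)\le\eta_n\|f_n-p\|\,l_n+n^{-2}\|f_n-p\|^2,\qquad p\in\Xi. \tag{10}$$
If $\Xi$ is a singleton, Lemma 3.2 already gives $f_n\to x^*$. We exclude this case.

**Claim 1.** Assertions (i) and (ii) hold.

Let $\Xi$ contain the closed ball of radius $r>0$ about $p$. In case (ii), maximizing the affine function $e_n$ over this ball gives
$$e_n(p)+2rl_n\le\eta_nRl_n+R^2n^{-2}.$$
Thus $e_n(p)\le R^2n^{-2}$ for large $n$. In case (i), once $l_n<r$, either $t_n\in\Xi$ and $y_n=t_n$, or $t_n$ and $y_n$ lie on the same side of $p$. Thus $e_n(p)\le0$ for large $n$, by Lemma 2.3.

Put $\omega(p)=\max_{q\in\Xi}(-\Gamma(p,q))\ge0$. In both cases, (3), (4) and strong monotonicity give
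$$\|f_{n+1}-p\|^2\le(1-2\nu\sigma_n)\|f_n-p\|^2+2\sigma_n(\omega(p)+o(1))+R^2n^{-2}.$$
Iterating, we get $\limsup\|f_n-p\|^2\le\omega(p)/\nu$. Now let $p\to x^*$ through the interior of $\Xi$. Then $\omega(p)\to\omega(x^*)=0$, which proves the claim.

For (iii), it remains to treat a segment. Choose orthonormal coordinates $x=(s(x),h(x))$ with $x^*=0$ and $\Xi=[a,b]\times\{0\}$. Let $J\subset(0,b)$ be a compact interval. Fix $\varepsilon\in(0,1)$ with $6M\varepsilon\le\nu\min J$, and put $V=s+\frac32\varepsilon|h|$.

**Claim 2.** If $n$ is large and $s(f_n)\in J$, then $V(d_n)\le V(f_n)+n^{-2}$.

Let $q=(s(f_n),0)$ and $D=|h(f_n)|$. If $D=0$, then $d_n=f_n$. Otherwise put $L=D/\varepsilon$. For large $n$, the points $p_\pm=q\pm(L,0)$ belong to $\Xi$, and (10) gives
$$e_n(p_\pm)\le E:=2L\eta_nl_n+4L^2n^{-2}.$$
Define $A=D^2-\|d_n-q\|^2+E$ and $B=E-e_n(q)$. The last display, together with (3) at $p_\pm$ and at $q$, gives
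$$B\ge2L|s(y_n-t_n)|,\qquad A\ge2L|s(d_n-f_n)|+c\Delta_n^2,\qquad A\ge\lambda_nB. \tag{11}$$

If $\Delta_n\ge D/2$, then $Dl_n\le2\Delta_n^2\le2A/c$. If $\Delta_n<D/2$, then the vector $z=y_n+t_n-2q$ satisfies $|s(z)|\le D\le|h(z)|$. Since $e_n(q)=\langle y_n-t_n,z\rangle$, we get
$$Dl_n\le|e_n(q)|+2D|s(y_n-t_n)|\le E+2B.$$
In either case $Dl_n\le K(A+E)$, with $K$ independent of $n$.

Because $\eta_n\to0$, the definition of $E$ now gives $E\le\frac14(A+E)+4L^2n^{-2}$ for large $n$. We also have $A\le2D(D-|h(d_n)|)+E$. Eliminating $E$,
$$A\le3D(D-|h(d_n)|)+8L^2n^{-2}.$$
By (11),
$$|s(d_n-f_n)|\le\tfrac32\varepsilon(D-|h(d_n)|)+4Ln^{-2}.$$
Since $L\to0$, the claim follows.

**Claim 3.** Assertion (iii) holds.

By (5), $\|f_{n+1}-d_n\|\le M\sigma_n$. If $s(f_n)\in J$, then (5) at $p=0$, (9) and $h(f_{n+1})\to0$ give
$$s(f_{n+1})-s(d_n)\le-\sigma_n(\nu\min J-o(1)).$$
With Claim 2, we conclude that for large $n$ with $s(f_n)\in J$,
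$$V(f_{n+1})\le V(f_n)-\tfrac12\nu(\min J)\sigma_n+n^{-2}.$$
Recall that $f_{n+1}-f_n\to0$ and $h(f_n)\to0$. So $s(f_n)$ crosses each nondegenerate subinterval of $(0,b)$ upwards only finitely often, and it cannot converge to a point of $(0,b)$. The symmetric statements hold on $(a,0)$. Hence $s(f_n)$ converges to $a$, $0$ or $b$. The last assertion follows from Theorem 3.3(ii). ∎

## 4. Limits of applicability

We first construct a planar mapping whose $n$th power pushes one ray outwards by a fixed fraction of the amount that (1) allows. Let
$$\Sigma=\{re^{i\varphi}:r\ge0,\ 0\le\varphi\le\tfrac12\}\subset\mathbb C.$$

**Proposition 4.1.** *Let $\{\theta_n\}$ be regular. There is a positively homogeneous mapping $T_0:\Sigma\to\Sigma$ with the following properties.*

(i) *Every $T_0^n$ is $(1+\theta_n)$-Lipschitz.*

(ii) *There is a compact convex $T_0$-invariant set $\Omega\subset\Sigma\cap\{|x|\le2\}$, containing $\Sigma\cap\{|x|\le1\}$, on which $\{T_0^n\}$ converges uniformly.*

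(iii) *There are $\gamma\in(0,1]$ and a nonincreasing null sequence $\{\varphi_n\}\subset[0,\frac12]$ such that, for large $n$,*
$$T_0^n(e^{i\varphi_n})=\mu_ne^{i\varphi_n}\quad\text{with}\quad\operatorname{Re}\mu_n\ge1+\gamma\theta_n.$$

**Proof.** Put $N_j=\max\{n:\theta_n\ge\theta_1e^{-2j}\}$ for $j\ge0$. Let $\kappa=1/N_j$ on $(e^{-j-1},e^{-j}]$, and set
$$g(\varphi)=\varphi-\int_0^\varphi\kappa(t)\,dt.$$
The function $g$ and its iterates are concave and nondecreasing, and they vanish at $0$.

**Claim 1.** $g^n(\frac12)^2=O(\theta_n)$.

By regularity, there is an integer $m$ with $N_{j+m}\ge2N_j$ for all $j$. Hence $\sum_{i\le j}N_i\le2mN_j$. On $(e^{-j},e^{1-j}]$ we have $\varphi-g(\varphi)\ge e^{-j}/(2N_j)$, so an orbit leaves this interval within $4N_j$ steps. Thus $g^n(\frac12)\le e^{-j}$ for $n\ge8mN_j$. If also $n<8mN_{j+1}$, regularity bounds $\theta_n$ below by a constant times $\theta_{N_{j+1}}\ge\theta_1e^{-2j-2}$. This proves the claim.

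Choose $\varepsilon\in(0,10^{-4}]$ such that $3\varepsilon g^n(\frac12)^2\le\log(1+\theta_n)$ for all $n$. Define
$$\Theta(\varphi)=\varepsilon\varphi^2\bigl(2-\sin(2\pi\log\varphi)\bigr),\qquad\Theta(0)=0.$$
Direct computation gives $\Theta'(0)=0$ and
$$\varepsilon\varphi^2\le\Theta(\varphi)\le3\varepsilon\varphi^2,\qquad|\Theta''|\le70\varepsilon,\qquad\Theta'(e^{-j})<-2\varepsilon e^{-j}. \tag{12}$$
Let $T_0$ replace $\varphi$ by $g(\varphi)$ while preserving $re^{-\Theta(\varphi)}$. Then
$$T_0^n(re^{i\varphi})=re^{\Theta(\beta)-\Theta(\varphi)}e^{i\beta},\qquad\beta=g^n(\varphi).$$

**Claim 2.** Properties (i) and (ii) hold.

In orthonormal polar frames, the derivative of $T_0^n$ is almost everywhere
$$e^{\Theta(\beta)-\Theta(\varphi)}\begin{pmatrix}1&b\\0&k\end{pmatrix},\qquad k=(g^n)'(\varphi),\quad b=k\Theta'(\beta)-\Theta'(\varphi).$$
Concavity gives $0\le k\le\beta/\varphi$. Hence, by (12),
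$$|b|\le70\varepsilon\varphi(1-k)+70\varepsilon(\varphi-\beta)\le140\varepsilon\varphi(1-k).$$
By the Cauchy–Schwarz inequality and $(1-k)^2+k^2\le1$,
$$(u+bv)^2+k^2v^2\le\bigl(1+(140\varepsilon\varphi)^2\bigr)(u^2+v^2).$$
The logarithm of the norm of the derivative is therefore at most
$$\Theta(\beta)-\Theta(\varphi)+9800\varepsilon^2\varphi^2\le\Theta(\beta)\le\log(1+\theta_n).$$
The mapping $T_0^n$ is continuous on the convex set $\Sigma$ and locally Lipschitz in its interior, so (i) follows.

Since $1+(\Theta')^2-\Theta''\ge0$, the function $re^{i\varphi}\mapsto re^{-\Theta(\varphi)}$ is convex on $\Sigma$. Its unit sublevel set is invariant and serves as $\Omega$. Uniform convergence follows from Claim 1.

**Claim 3.** Property (iii) holds.

Put $\eta=\varepsilon/10$. For large $n$, choose $j$ with $\eta N_{j-1}<n\le\eta N_j$, and set
$$a=e^{-j},\qquad\varphi_n=(1+\eta)a,\qquad\beta=g^n(\varphi_n).$$
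For the remaining $n$, put $\varphi_n=\frac12$. Since $\kappa\le1/N_j$ below $a$ and $\kappa=1/N_{j-1}$ on $(a,\varphi_n]$,
$$(1-\eta)a\le g^n(a)\le\beta\le a+\eta a(1-1/N_{j-1})^n\le a+\eta e^{-\eta}a.$$
Thus $t=\varphi_n-\beta$ lies in $[\eta^2a/2,\,2\eta a]$. By (12), $\Theta'\le-\varepsilon a$ on $[\beta,\varphi_n]$. Consequently,
$$\operatorname{Re}\mu_n\ge(1+\varepsilon at)(1-t^2/2)\ge1+\tfrac12\varepsilon at\ge1+\tfrac14\varepsilon\eta^2a^2.$$
Finally, $\theta_{\lceil n/\eta\rceil}<\theta_1e^{-2(j-1)}$, so regularity gives $\theta_n=O(a^2)$. ∎

In the next construction, $T_0$ pushes the iterates away from a segment $\Xi$. The mappings $S_n$ pull them back obliquely, and this moves them along $\Xi$.

**Theorem 4.2.** *Let $\{\theta_n\}$ be regular, let $\{\sigma_n\}$ be as in (A4), and suppose that (U) fails. There are admissible data and parameters in $\mathbb R^3$, with these two sequences, such that $f_n\not\to x^*$ for every $f_1\in C$. In this example every $S_n$ is nonexpansive, $\{T^n\}$ converges uniformly, and $\Gamma(x,y)=\langle x-\bar x,y-x\rangle$ for a point $\bar x\in C$.*

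**Proof.** Choose intervals $I_j$ with $\sigma(I_j)\le1$ and $\theta(I_j)\to\infty$. Since $\sum\sigma_n=\infty$, we have $\min I_j\to\infty$. Put $M_j=\max I_j$ and $z_j=\theta(I_j)^{-1/3}$. Define $F$ on $[0,\infty)$ by $F(0)=F'(0)=0$ and, almost everywhere,
$$F''(\tau)=\min\bigl(\{\tfrac12\}\cup\{z_j/M_j:16z_j\ge\tau\}\bigr).$$
The right-hand side is positive and nondecreasing for $\tau>0$, and it tends to $0$ as $\tau\to0$. Hence
$$F'(\tau)=o(\tau),\qquad F(\tau)\le\tfrac12\tau F'(\tau),\qquad M_jF'(16z_j)\le16z_j^2. \tag{13}$$

On $[0,1]^2$, let $\psi(a,s)=(1+s)F(\tau)$, where $\tau=a/(1+s)$. Its Hessian has eigenvalues $0$ and $F''(\tau)(1+\tau^2)/(1+s)\le1$. Therefore the projected gradient step
$$Q(a,s)=\bigl(a-F'(\tau),\ \min\{1,\,s+\tau F'(\tau)-F(\tau)\}\bigr)$$
is a nonexpansive self-mapping of $[0,1]^2$. Its fixed points are the points with $a=0$.

Take $T_0,\Omega,\gamma,\varphi_n$ from Proposition 4.1. Let $C=\Omega\times[0,1]\subset\mathbb C\times\mathbb R$, and define
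$$T(x,s)=(T_0P_\Omega x,\ P_{[0,1]}s),$$
$$S_n(x,s)=(e^{i\varphi_n}a',s'),\qquad(a',s')=Q\bigl(\min\{1,\operatorname{Re}(e^{-i\varphi_n}x)\},s\bigr).$$
Each $S_n$ is nonexpansive, and $\sup_C\|S_{n+1}-S_n\|=O(\varphi_n-\varphi_{n+1})$ is summable. Each $S_n$, and also the limit $S$, has fixed point set $\{0\}\times[0,1]$.

Take $\Phi=0$, $G=P_C$, $\mathcal K=\mathcal Z=\mathcal I$ and $\bar x=(1,0)$. Then $\Xi=\{0\}\times[0,1]$ and $x^*=0$. With $\zeta_n=\zeta:=\gamma/12$ and $\chi_n=\rho_n=\xi_n=\frac13$, Algorithm 1 becomes
$$u_n=\zeta f_n+(1-\zeta)S_nu_n,\qquad d_n=\tfrac12(f_n+T^nu_n),\qquad f_{n+1}=(1-\sigma_n)d_n+\sigma_n\bar x.$$

Suppose that $f_n\to0$. Then $u_n\to0$ and $d_n\to0$, so the truncations at $1$ in $S_nu_n$ are eventually inactive. All estimates below concern large $n$. Write
$$f_n=(e^{i\varphi_n}(a_n+ib_n),\,s_n).$$
Here $a_n>0$, because of the term $\sigma_{n-1}\bar x$. The equation for $u_n$ gives
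$$u_n=(e^{i\varphi_n}(a_n-m_n+i\zeta b_n),\,\tilde s_n),\qquad m_n=\tfrac{1-\zeta}{\zeta}F'(\tau_n),\qquad\tau_n=\frac{a_n-m_n}{1+\tilde s_n}.$$
By (13), $\tilde s_n\ge s_n+\frac12\tau_nm_n$, $m_n=o(a_n)$ and $a_n/2\le\tau_n\le a_n$. Hence
$$s_{n+1}\ge s_n+\tfrac18a_nm_n-\sigma_n. \tag{14}$$

Put $\omega_n=\sqrt{3\theta_n}$ and
$$V_n(x,s)=\operatorname{Re}(e^{-i\varphi_n}x)-2\zeta\omega_n|\operatorname{Im}(e^{-i\varphi_n}x)|,\qquad W_n=V_n(f_n).$$
The function $V_n$ is concave, and $|x|/2\le V_n(x,s)\le|x|$ on $C$. In particular, $0<W_n\le a_n\le2W_n$.

**Claim 1.** With the summable sequence $\epsilon_n=4(\varphi_n-\varphi_{n+1})$,
$$W_{n+1}\ge(1-\epsilon_n)W_n+\tfrac18\gamma\theta_na_n-m_n. \tag{15}$$

For a point $e^{i\varphi_n}(a+ib)\in\Sigma$, write its image under $T_0^n$ as $e^{i\varphi_n}(A+iB)$. Compare it with the image of $(a+L)e^{i\varphi_n}$, where $L\ge0$. Proposition 4.1 gives
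$$A\ge(1+\gamma\theta_n)a+L-(1+\theta_n)\sqrt{L^2+b^2}.$$
Maximizing over $L$, we get $A\ge(1+\gamma\theta_n)a-\omega_n|b|$. Since $|\mu_n|\le1+\theta_n$ and $\operatorname{Re}\mu_n\ge1$, we have $|\operatorname{Im}\mu_n|\le\omega_n$. Comparison at $L=0$ thus gives $|B|\le\omega_na+2|b|$.

Apply these bounds to $u_n$. If $e^{i\varphi_n}(a'+ib')$ is the first component of $d_n$, then
$$a'\ge a_n+\tfrac12\gamma\theta_na_n-m_n-\tfrac12\zeta\omega_n|b_n|,\qquad|b'|\le\tfrac34|b_n|+\tfrac12\omega_na_n.$$
Since $3\zeta=\gamma/4$, it follows that
$$V_n(d_n)\ge W_n+\tfrac14\gamma\theta_na_n-m_n.$$
Next, $V_n(\bar x)\ge\frac12\ge V_n(d_n)$, so concavity gives $V_n(f_{n+1})\ge V_n(d_n)$. Finally, $\omega_{n+1}\le\omega_n$ implies
$$V_{n+1}(x,s)\ge V_n(x,s)-2(\varphi_n-\varphi_{n+1})|x|\ge(1-\epsilon_n)V_n(x,s)\quad\text{on }C.$$
These three inequalities prove (15).

Fix $n_0$ such that all the preceding estimates and $m_n\le W_n/4$ hold for $n\ge n_0$, and $\sum_{n\ge n_0}\epsilon_n\le\frac14$. Then $W_{n+1}\ge W_n/2$ for $n\ge n_0$.

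**Claim 2.** For large $j$, we have $W_n\ge z_j$ whenever $n_0\le n\le M_j$.

For large $j$, $W_{n_0}>8z_j$. Suppose that $W_n\le8z_j$, and let $k>n_0$ be the least index such that $W_i\le8z_j$ for all $i\in[k,n]$. Then $W_k>4z_j$, and $\tau_i\le a_i\le16z_j$ for these $i$. By (13) and (15),
$$W_n\ge4z_j-2z_j-16z_j^2/\zeta\ge z_j$$
once $j$ is large. This proves the claim.

Now sum (15) over $I_j$. Since $a_n\ge z_j$ there and $W_n\le2$,
$$\sum_{n\in I_j}m_n\ge\tfrac18\gamma z_j\theta(I_j)-3=\tfrac18\gamma z_j^{-2}-3.$$
Summing (14) over $I_j$, and using $s_n\in[0,1]$ and $\sigma(I_j)\le1$, we obtain
$$2\ge\frac{z_j}8\sum_{n\in I_j}m_n\ge\frac{\gamma}{64z_j}-\frac{3z_j}8.$$
The right-hand side tends to infinity, a contradiction. ∎

Theorems 3.3 and 4.2, with an isometric embedding of $\mathbb R^3$, give the exact criterion.

**Corollary 4.3.** *Let $\dim\mathcal H\ge3$, let $\{\theta_n\}$ be regular, and let $\{\sigma_n\}$ be as in (A4). Algorithm 1 converges to $x^*$ for all bounded $C$, all admissible data and remaining parameters, and all starting points, if and only if (U) holds.*

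We compare these results with [1, Theorem 3.1].

(i) For bounded $C$, either of the first two conditions in (2) suffices alone, and the third is unnecessary. Even $\theta_n=O(\sigma_n)$ suffices.

(ii) The example of Theorem 4.2, with $B_1=B_2=0$ and constant $\alpha_n$, satisfies every hypothesis of that theorem except the first two conditions in (2). So the remaining hypotheses of [1] do not allow (U) to be weakened for regular $\{\theta_n\}$.

(iii) In the setting of Corollary 4.3, convergence for every admissible $\{\sigma_n\}$ is equivalent to $\sum\theta_n<\infty$. Indeed, if the series diverges, then $\sigma_n=\theta_n/(1+\sum_{i\le n}\theta_i)$ is admissible and violates (U).

## 5. A planar illustration

The exceptional limit in Theorem 3.4(iii) does occur, even when the only constraint besides $T$ is one linear equation.

**Example 5.1.** Let $0<a<b\le1$, $\theta_n=n^{-a}$ and $\sigma_n=(n+1)^{-b}$. Choose $q\ge1/(b-a)$ and put $p=aq$. Writing $z_+=\max\{z,0\}$, let $m(z)=2^{-p-2}z_+^p$ and
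$$k(z)=\int_0^z\sqrt{m(t)}\,dt,\qquad\gamma(z)=\int_0^zm(t)\,dt,\qquad g(z)=z-\int_0^z\min\{1,t_+^{p+q}\}\,dt.$$
Let $C=[-1,1]\times[0,1]$, let $k^{-1}$ be the inverse of $k$ on $[0,\infty)$, and define
$$\iota(z)=(z,k(z)),\qquad\pi(z,h)=z+\bigl(\gamma(z)-\gamma(k^{-1}(h))\bigr)_+,\qquad T=\iota\circ g\circ\pi\circ P_C.$$
Since $\pi(\iota(z))=z$, we have $T^n=\iota\circ g^n\circ\pi\circ P_C$. These powers converge uniformly, and $\mathrm{Fix}(T)=[-1,0]\times\{0\}$.

We verify (1). Almost everywhere in $C$, $\|\nabla\pi\|^2\le(1+m(z))^2+m(z)\le e^{3m(z)}$. Also $\|\iota'\|^2=1+m$. Put $z'=\pi(z,h)\in[z,2]$. Since $m$ is nondecreasing,
$$\|DT^n(z,h)\|\le e^{2m(z')}(g^n)'(z').$$
For $z'\le0$ this bound is $1$. For $z'=2t>0$, we have $2m(z')=t^p/2\le\frac12$, and there are two cases.

- If $g^n(z')\le t$, concavity gives $(g^n)'(z')\le\frac12$, so the bound is less than $1$.
- Otherwise the first $n$ iterates exceed $t$, and the bound is at most $\exp(t^p/2-nt^{p+q})$. This is at most $1$ if $nt^q\ge1$. If $nt^q<1$, it is at most $\exp(n^{-a}/2)\le1+n^{-a}$.

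Now take $\Phi=0$, $S_n=\mathcal I$, $G=P_C$ and $\chi_n=\rho_n=\xi_n=\frac13$. Impose the equation $h=0$ through $\mathcal K(z,h)=h$ and $\mathcal Z=0$, with $\delta=-1$ and $\vartheta_n=\epsilon_0=1$. Let
$$\Gamma(x,y)=\nu\langle x-(-1,0),\,y-x\rangle,\qquad0<\nu\le1,$$
so that $x^*=(-1,0)$. The first coordinate of $f_n$ satisfies $z_{n+1}=F_n(z_n)$, where
$$F_n(z)=\tfrac12(1-\nu\sigma_n)\bigl(z+g^n(z+\gamma(z))\bigr)-\nu\sigma_n$$
is nondecreasing.

Put $\beta_n=\eta n^{-1/q}$. We have $g^n(z)\ge z-nz^{p+q+1}$ for $z\ge0$, while $\gamma(z)$ is a positive multiple of $z^{p+1}$. So for a small fixed $\eta>0$ there is $c>0$, independent of $n$ and $\nu$, such that
$$F_n(\beta_n)\ge\beta_n+c\,n^{-a-1/q}-2\nu n^{-b}.$$
Since $a+1/q\le b$, the choice $\nu\le c/2$ gives $F_n(\beta_n)\ge\beta_{n+1}$. Starting from $f_1=(1,0)$, we therefore have $z_n\ge\beta_n>0$ for all $n$. By Lemma 3.2, $f_n\to(0,0)\ne x^*$.

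**Corollary 5.2.** *Let $\theta_n=n^{-a}$ and $\sigma_n=(n+1)^{-b}$, with $a>0$ and $0<b\le1$. Algorithm 1 converges to $x^*$ for all admissible instances with bounded $C\subset\mathbb R^k$ if and only if $k=1$ or $a\ge b$.*

**Proof.** If $a\ge b$, then $\theta_n\le2\sigma_n$, so Theorem 3.3 applies. The other cases follow from Theorem 3.4(i) and Example 5.1. ∎

For comparison, (2) requires $a>1$.

**Example 5.3.** Let $\theta_n=n^{-1/2}$, and let $\sigma_n$ equal $(n+1)^{-1/2}$ and $(n+1)^{-1}$ on alternate dyadic blocks. Blocks of the first kind give (L), and blocks of the second kind violate (U). With these sequences, Algorithm 1 solves every admissible planar problem whose upper bifunction is uniformly Lipschitz in its second variable. On the three-dimensional problem of Theorem 4.2, however, its iterates have no limit for any starting point, by Theorem 3.3(ii).

## 6. Conclusions

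For bounded feasible sets and regular sequences $\{\theta_n\}$, condition (U) describes exactly when the method of [1] is guaranteed to find the solution in dimension at least three. Example 5.3 shows that, for Lipschitz upper bifunctions, this threshold is not yet present in the plane.

Some questions remain open. In the plane we have an exact answer only for power laws, and we have not shown that (L) is necessary. We have not removed regularity from Theorem 4.2, and we do not claim that the logarithmic hypothesis of Theorem 3.4 is optimal.
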